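# The optimizer decides whether transformers metalearn linear classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Magen and Vardi studied linear attention pretrained on Gaussian mixture tasks whose means share a $k$-dimensional subspace of $\mathbb R^d$. They showed that after gradient descent it learns a new task of signal strength $\tilde R$ from about $k/\tilde R^4$ examples, instead of $d/\tilde R^4$. We determine how far this guarantee extends to other optimizers. For steepest descent in the Schatten $p$-norm, $2\le p\le\infty$, and sufficiently many pretraining tasks, the number of in-context examples needed is $K_p/\tilde R^4$ up to logarithmic factors, where

$$K_p=k+\min\Big\{NR^2,\ d\Big(\frac{k}{dR}\Big)^{2/p},\ d\Big(\frac{k}{NR^3}\Big)^{1/(p-1)}\Big\}.$$

Here $N$ and $R$ are the prompt length and signal strength in pretraining. Thus the guarantee fails by a polynomial factor for every $p>2$. At the prompt lengths that Magen and Vardi assume, Muon ($p=\infty$) does not metalearn at all. Adam is almost optimal for a random subspace, but for a coordinate subspace it can need $d^2/\tilde R^4$ examples, far more than a learner with no pretraining. These lower bounds persist when the pretraining tasks vastly outnumber the parameters.

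## 1 Introduction

A pretrained transformer can solve a new task from a few labeled examples placed in its prompt. One explanation is metalearning: pretraining uncovers structure common to the tasks, and the prompt only has to supply the rest.

Magen and Vardi [1] proved this for linear classification. Their tasks are mixtures of two Gaussians in $\mathbb R^d$, with means in a shared $k$-dimensional subspace. A linear attention model trained by gradient descent (GD) then needs almost as few examples as a learner that is told the subspace.

Their proof uses the fact that GD maximizes the margin in the Frobenius norm. Transformers are usually trained with Adam or Muon, which maximize the margin in other norms. One might expect this difference to disappear with enough data. The model has $d^2$ parameters, and the number of tasks may be much larger than that. We therefore ask:

*Given plenty of pretraining tasks, which optimizers turn a transformer into an optimal metalearner, and how many in-context examples do the others need?*

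### 1.1 Our contribution

We prove matching lower and upper bounds in the model of [1]. Up to logarithmic factors, the trained transformer is close to random guessing with fewer than $K/\tilde R^4$ examples and is accurate with more. The value of $K$ is as follows.

| Optimizer | $K$ |
|---|---|
| GD | $k$ |
| Schatten-$p$ steepest descent | $K_p$ |
| Muon | $\min\{NR^2,d\}$ |
| Adam, coordinate subspace | $\min\{NR^2,d^2\}$ |
| Adam, random subspace | $k$ |
| No pretraining | $d$ |

- **The Frobenius norm is the boundary.** At the prompt length $N=\Theta(d/R^2)$ recommended in [1], and for polylogarithmic $R$, we get $K_p\approx k^{2/p}d^{1-2/p}$.
- **More tasks do not help.** The number of tasks $B$ enters the lower bounds only through $\log B$. They hold, for example, when $B=d^{100}$.
- **Longer pretraining prompts can hurt.** For $2<p<\infty$, the value of $K_p$ rises with $N$, reaches a plateau and then falls. For Muon, and for Adam on a coordinate subspace, $K$ never falls.

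### 1.2 Related Work

**In-context learning.** Frei and Vardi [2] introduced the max-margin analysis of linear attention on Gaussian mixtures, and [1] added the shared subspace. From these papers we take the dual representation of the solution and the idea of controlling the test error by a trace and a Frobenius norm. Later work treats adversarial training [3] and several classes [4]. Ma et al. [5] study how fast Muon converges on linear transformers.

**Metalearning.** The statistical theory of shared representations goes back to Baxter [6]. Rates for shared subspaces appear in [7, 8]. Oko et al. [9] show that a pretrained transformer can exploit such a subspace in regression. In our setting the data easily determine the subspace, and the obstacle is the optimizer.

**Implicit regularization.** Margin maximization is known for GD [10], steepest descent [11], Adam [12] and Muon [13, 14]. Wilson et al. [15] gave an overparameterized example in which adaptive methods put large weights on irrelevant features. Beneventano et al. [16] study Muon's preference for flat spectra.

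Two works are closest to our lower bounds. Dragutinović et al. [17] show that simplified Muon loses the simplicity bias of GD, and observe in experiments that it misses structure shared across tasks. Braun et al. [18] compare the risks of spectral descent and GD when overfitting a single matrix classification problem. To our knowledge, the dependence of in-context sample complexity on the optimizer has not been determined before.

## 2 Preliminaries

**Notations.** The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, and $\|A\|_p$ is their $\ell_p$ norm. We write $\|A\|_F$ when $p=2$, and $\|A\|_{\max}=\max_{ij}|A_{ij}|$. The letters $c,C$ denote positive universal constants that may change between lines. The $j$-th largest entry of a vector $\lambda$ is $\lambda_{(j)}$.

### 2.1 Data Generation

Let $P\in\mathbb R^{d\times k}$ have orthonormal columns, and let $\Pi=PP^\top$. A task of strength $R$ has a mean $\mu$ drawn uniformly from the sphere of radius $R$ in the range of $P$. Its examples are independent pairs $(x,y)$, with $y$ uniform on $\{\pm1\}$ and $x\sim\mathsf N(y\mu,I_d)$.

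Pretraining uses $B$ independent tasks of strength $R$, each with $N$ context examples and one query. The test task has strength $\tilde R$ and $M$ context examples.

### 2.2 Attention Model

As in [1, 2], the model has a parameter $W\in\mathbb R^{d\times d}$. It labels a query $x$ by the sign of $a^\top Wx$, where $a$ is the average of $y_ix_i$ over the context. Put $b=yx$ for the query. The test error is

$$\mathrm{err}(W)=\mathbb P(a^\top Wb\le0),$$

where the probability is over the test task and its examples. We write $a_\tau,b_\tau$ for the corresponding vectors of pretraining task $\tau$.

### 2.3 Optimizers & Implicit Bias

Training minimizes $\mathcal L(W)=\frac1B\sum_\tau\varphi(a_\tau^\top Wb_\tau)$, where $\varphi$ is the logistic or exponential loss. Given a norm and $\beta\in[0,1)$, normalized steepest descent with momentum starts from $H_{-1}=0$ and iterates

$$H_t=\beta H_{t-1}-(1-\beta)\nabla\mathcal L(W_t),\qquad W_{t+1}=W_t+\eta_t\Delta_t,\qquad \Delta_t\in\arg\max_{\|\Delta\|\le1}\langle\Delta,H_t\rangle .$$

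The spectral norm gives Muon with exact orthogonalization. A *max-margin solution* for a norm is any nonzero maximizer of $\min_\tau a_\tau^\top Wb_\tau/\|W\|$.

**Proposition 2.1** (known; [11–14]). *Suppose that some $W$ has positive margin on all training tasks.*

*(a) If $\eta_t>0$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then every limit point of $W_t/\|W_t\|$ is a max-margin solution.*

*(b) The same conclusion holds, with the norm $\|\cdot\|_{\max}$, for full-batch Adam without a stability constant. Here we require $\beta_1\le\beta_2$, step sizes $(t+2)^{-\theta}$ with $0<\theta\le1$, and an initial gradient with no zero entry.*

Part (b) follows from Theorem 4.5 of [12]. Appendix B recalls the proof of (a). Our theorems apply to every max-margin solution, so uniqueness is not needed.

### 2.4 Baselines

By the lower bound of Giraud and Verzelen [19], small constant error requires $\Omega(d/\tilde R^4)$ examples without knowledge of $P$. With knowledge of $P$ it requires $\Omega(k/\tilde R^4)$ examples; see [1, Section 2.4]. The matrices $W=I$ and $W=\Pi$ attain these two rates.

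## 3 Main Results

Fix $\delta\in(0,1/3)$ and put $L=\log(B/\delta)$.

**Assumption A.** For a sufficiently large universal constant $C_0$:

- (A1) $C_0L\le R^2\le k\le d/L^{C_0}$.
- (A2) $N\ge C_0k/R^2$.
- (A3) $B\ge L^{C_0}dk/R^2$.

The lower bound on $R$ also appears in [1], and it makes the training set separable. The condition $R^2\le k$ is new. It includes the whole range $R^4\le k$, in which a learner that knows $P$ needs more than a constant number of examples. Condition (A2) is weaker than the requirement $N\ge Cd/R^2$ of [1]. Up to logarithms, (A3) is the number of tasks with which [1] proves GD optimal.

For a number $K$, consider the following two statements. Each is required for all $M\ge1$ and all $0<\tilde R^2\le k$.

$$\mathrm{err}(W)\ \ge\ \frac12-3\Big(\frac{L^CM\tilde R^4}{K}+\frac{\tilde R^2}{k}\Big)^{1/4}\tag{Lower}$$

$$\mathrm{err}(W)\ \le\ L^C\Big(\frac1{\tilde R^2}+\frac{K}{M\tilde R^4}\Big)\tag{Upper}$$

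When $L^C\ll\tilde R^2\ll k$, they show that the error drops from nearly $1/2$ to nearly $0$ at $M=K/\tilde R^4$, up to powers of $L$.

**Theorem 3.1** (Schatten norms). *Fix any $P$ and suppose that Assumption A holds. With probability at least $1-\delta$, for every $p\in[2,\infty]$, every max-margin solution for $\|\cdot\|_p$ satisfies* (Lower) *with*

$$K=K_p:=k+\min\Big\{NR^2,\ d\Big(\frac{k}{dR}\Big)^{2/p},\ d\Big(\frac{k}{NR^3}\Big)^{1/(p-1)}\Big\}.$$

*If $B\ge C_0d^2$, it also satisfies* (Upper) *with the same $K$.*

**Theorem 3.2** (Adam). *Suppose that Assumption A holds and $B\ge C_0d^2$. With probability at least $1-\delta$, every max-margin solution for $\|\cdot\|_{\max}$ satisfies* (Lower) *and* (Upper) *with*

*(a) $K=\min\{NR^2,d^2\}$, if the columns of $P$ are coordinate vectors;*

*(b) $K=k$, if $P$ is uniformly random.*

The theorems have several consequences.

- **Every $p>2$ loses a polynomial factor.** For $N=\Theta(d/R^2)$ we have $K_p=\Theta\big(k+d(k/(dR))^{2/p}\big)$. With $k=\sqrt d$ and polylogarithmic $R$, this is about $d^{1-1/p}$, while the optimum is $d^{1/2}$.
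- **Muon gains at most logarithmic factors from pretraining.** We have $K_\infty=\Theta(d)$ for every $N\ge d/R^2$.
- **Optimality is characterized.** Up to logarithms, for fixed $p<\infty$ and $B\ge C_0d^2$, the trained model is optimal exactly when
$$N\approx \frac{k}{R^2},\qquad\text{or}\qquad R\gtrsim\Big(\frac dk\Big)^{p/2-1},\qquad\text{or}\qquad N\gtrsim\frac{k}{R^3}\Big(\frac dk\Big)^{p-1}.$$
The first option, pretraining on short prompts, also repairs Muon and Adam.
- **Adam can make pretraining harmful.** For a coordinate subspace and $NR^2\gg d$, it is worse than the untrained matrix $W=I$. When $NR^2\ge d^2$, rotating the inputs changes $K$ from $d^2$ to $k$.
- **Validation accuracy hides the failure.** In all cases $K\le2NR^2$. So on prompts from the pretraining distribution, (Upper) gives error at most $3L^C/R^2$.

## 4 Proof Sketch

Scale the solution so that $\|W\|_p=\|\Pi\|_p$. Put $F=\|W\|_F$ and $\sigma=N^{-1/2}$, and ignore logarithms. At test time the signal is at most $\tilde R^2$, while the noise is at least $F/\sqrt M$. The goal is therefore to show that $F^2\approx K_p$.

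By duality, $W$ is aligned with $G=\sum_\tau\lambda_\tau a_\tau b_\tau^\top$ for some probability vector $\lambda$. If $\lambda$ were uniform, the noise in $G$ would vanish as $B$ grows. We show that this averaging stops.

**Few tasks carry the weight.** Rank the tasks by the margin that $\Pi$ gives them. A matrix of Frobenius norm $F$ can improve noticeably on $\Pi$ over the hardest $n$ tasks only if $n$ is at most about

$$n_*=\frac{dk}{R}+\frac{\sigma^2d^2F^2}{R^2}.$$

It follows that a substantial part of $\lambda$ sits on about $n_*$ tasks, whatever $B$ is.

**Their noise cannot cancel.** The weights depend on the data, so we prove a bound that is uniform in $\lambda$. If $n_*\ll d^2$, then $G$ has about $d$ singular values of size at least $\sigma\sqrt{d/n_*}$.

**The norm amplifies the noise.** Equality in Hölder's inequality gives $s_i(W)\approx(ks_i(G)/R^2)^{1/(p-1)}$. Hence

$$F^2\gtrsim d\Big(\frac{k^2\sigma^2d}{n_*R^4}\Big)^{1/(p-1)}.$$

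The two terms of $n_*$ give the last two terms of the minimum in $K_p$. The remaining case, $n_*\gtrsim d^2$, means that $F^2\gtrsim NR^2$. For Adam, the same uniform bound shows that $G$ has about $d^2$ nonzero entries, and each forces an entry of $W$ to have maximal size.

## 5 Conclusion and Future Directions

In this model, optimal metalearning depends on the optimizer even when tasks are plentiful. The guarantee of [1] does not extend to any Schatten norm with $p>2$, or to Adam for a worst-case subspace. We have determined the loss up to logarithms.

Like [1], our results concern the limit of full-batch training without weight decay. They also assume exact orthogonalization for Muon and no stability constant for Adam. Other variants can have a different bias; see [20] for Muon. We leave open the effect of weight decay and minibatches, the range $p<2$, and the exact rate when $B\ll d^2$.

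## A Proofs for Section 3

### A.1 Notations

The constants $c,C$ do not depend on $C_0$, which is chosen last. Assumption A gives $B\ge d\ge C_0$, so we may assume that $L$ exceeds any fixed constant. We write $x\lessapprox y$, or $y\gtrapprox x$, for $x\le L^Cy$. "With high probability" means with probability at least $1-\delta/10$.

Except in the proof of Theorem 3.2(b), we take the columns of $P$ to be the first $k$ coordinate vectors. For Schatten norms this loses nothing, by rotation invariance. Put $D=d-k$ and $\sigma=N^{-1/2}$. Then

$$a_\tau=(u_\tau,\sigma g_\tau),\qquad b_\tau=(v_\tau,h_\tau),\qquad u_\tau=\mu_\tau+\sigma\xi_\tau,\qquad v_\tau=\mu_\tau+\zeta_\tau,$$

where $\xi_\tau,\zeta_\tau\in\mathbb R^k$ and $g_\tau,h_\tau\in\mathbb R^D$ are independent standard Gaussian vectors. Define

$$m_\tau=a_\tau^\top\Pi b_\tau=R^2+\sigma\langle\xi_\tau,\mu_\tau\rangle+\langle u_\tau,\zeta_\tau\rangle,\qquad \alpha(W)=\frac{\operatorname{tr}(\Pi W)}{k}.$$

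For an integer $n\le B$, define $t_n$ by $\mathbb P(m_\tau\le t_n)=n/B$, with $t_B=\infty$.

### A.2 Properties of the training set

Call a task *regular* if

$$\tfrac12R^2\le\|u\|^2\le2R^2,\qquad \|v\|^2\le9k,\qquad \tfrac12D\le\|g\|^2,\|h\|^2\le2D,\qquad |m-R^2|\le CR\sqrt L.$$

By (A1), (A2) and Gaussian tail bounds, a task is irregular with probability at most $e^{-10L}$. So with high probability all tasks are regular.

**Lemma A.1** (Hard tasks). *With high probability, the following hold for all integers $d\le n\le B$.*

*(a) Every $W$ with $\alpha(W)\le1$ satisfies*

$$\min_\tau a_\tau^\top Wb_\tau\le\min\{t_n,2R^2\}-\frac{R^2}2\big(1-\alpha(W)\big)+C\sqrt{\frac Ln}\Big(R\sqrt d\,\|\Pi W-\Pi\|_F+\sigma d\,\|W\|_F\Big).$$

*(b) At most $Cn$ tasks have $m_\tau\le t_n+R/\sqrt L$.*

*Proof.* (a) Let $S$ be the set of regular tasks with $m_\tau\le t_n$. Chernoff's bound gives $|S|\ge n/2$. Given $S$, these tasks are i.i.d. Their law is invariant under a common rotation of $(u,v)$, and under a sign change of $g$ or of $h$. So the conditional mean of $ab^\top$ is $(\bar m/k)\Pi$ for some $\bar m\ge R^2/2$.

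Write the average of $a_\tau b_\tau^\top$ over $S$ as $\bar G=(\bar m/k)\Pi+E$. A regular task has $\|\Pi ab^\top\|_F\le CR\sqrt d$ and $\|(I-\Pi)ab^\top\|_F\le C\sigma d$. A second moment bound and McDiarmid's inequality give, except with probability $e^{-10L}$,

$$\|\Pi E\|_F\le CR\sqrt{dL/n},\qquad\|(I-\Pi)E\|_F\le C\sigma d\sqrt{L/n}.$$

The minimum margin of $W$ is at most

$$\langle W,\bar G\rangle=\langle\Pi,\bar G\rangle-\bar m(1-\alpha(W))+\langle W-\Pi,E\rangle,$$

and $\langle\Pi,\bar G\rangle\le\min\{t_n,2R^2\}$. Cauchy–Schwarz gives the claim.

(b) Given $(\mu,\xi)$, the variable $m$ is Gaussian with standard deviation $\|u\|$. This is at least $R/2$ except with probability $e^{-10L}$.

The normal distribution function satisfies $\Phi(x+2/\sqrt L)\le C\Phi(x)+e^{-10L}$ for all $x$. For $x\ge-7\sqrt L$ this follows from $(\log\Phi)'(x)\le1+\max\{-x,0\}$, and for smaller $x$ it follows from the tail bound. Hence $\mathbb P(m\le t_n+R/\sqrt L)\le Cn/B$, and Chernoff's bound applies. A union bound over $n$ completes both parts. ∎

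The next lemma holds for all weight vectors at once. Its proof uses a rounding argument in the spirit of Maurey's empirical method.

**Lemma A.2** (No cancellation). *Let $(r,x_\tau)$ be either $(k,\sqrt k\,u_\tau/R)$ or $(D,g_\tau)$, and put $X(w)=\sum_\tau w_\tau x_\tau h_\tau^\top$. With high probability, the following hold.*

*(a) For every $T\subseteq[B]$, $\ \|X(\mathbf 1_T)\|_F\le C\big(\sqrt{|T|rD}+|T|L\big)$.*

*(b) Let $\lambda$ be a probability vector, let $j\in[B]$, and put $i=\min\{j,r\}$ and $J=\max\{j,r\}$. Suppose that $ijD\lambda_{(j)}^2\ge L^4$. Then $X(\lambda)$ has at least $ci/L$ singular values that are at least $c\lambda_{(j)}\sqrt{JD}$. It also has at least $cDi/L^2$ nonzero entries.*

*Proof.* The $x_\tau$ are independent and centered, with sub-Gaussian norm at most $C$. Their covariance is a multiple of the identity between $I$ and $2I$. A matrix with $n$ such rows has operator norm at most $C(\sqrt n+\sqrt r+t)$, except with probability $2e^{-t^2}$ [21, Theorem 4.6.1]. A union bound gives

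$$\Big\|\sum_{\tau\in T}x_\tau x_\tau^\top\Big\|_\infty\le C(r+|T|L)\quad\text{for all }T.\tag{1}$$

Condition on vectors $x_\tau$ that satisfy (1) and $r/2\le\|x_\tau\|^2\le2r$. The $h_\tau$ remain independent standard Gaussians.

(a) The norm $\|X(\mathbf 1_T)\|_F$ has mean at most $\sqrt{2|T|rD}$. By (1), it is a $C\sqrt{r+|T|L}$-Lipschitz function of the $h_\tau$. Apply Gaussian concentration at $C\sqrt{|T|L}$ times the Lipschitz constant, take a union bound over $T$, and use $L\le D$.

(b) Fix $j$ and note that $iJ=jr$. For small constants $c_2\ll c_1$, put

$$\ell=\lceil c_1i/L\rceil,\qquad\nu=\lceil c_2Di/L^2\rceil.$$

Let $\Lambda$ be the set of nonnegative vectors $w$ with entries in $\nu^{-1}\mathbb Z$, sum at most $1$, and $w_{(j)}>0$. Then $|\Lambda|\le(B+1)^\nu$.

*Step 1: a Gaussian matrix for each $w\in\Lambda$.* Let $T$ index the $j$ largest entries of $w$. The matrix $\sum_Tx_\tau x_\tau^\top$ has rank at most $i$, trace at least $iJ/2$, and norm at most $CLJ$. So at least $\ell$ of its eigenvalues are at least $J/4$.

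The columns of $X(w)$ are i.i.d. Gaussian, with covariance dominating $w_{(j)}^2\sum_Tx_\tau x_\tau^\top$. Whitening the top $\ell$ directions gives an $\ell\times r$ matrix $Q_w$, independent of the $h_\tau$, such that

$$\|Q_w\|_\infty\le\frac{2}{w_{(j)}\sqrt J}\qquad\text{and}\qquad Z_w=Q_wX(w)\ \text{ is a standard Gaussian }\ell\times D\text{ matrix}.$$

*Step 2: a union bound.* Let $f(Z)^2=\sum_{t\le\ell}(s_t(Z)-\sqrt D)^2$. By Mirsky's inequality, $f$ is $1$-Lipschitz in the Frobenius norm. Also

$$\mathbb Ef(Z_w)^2\le D^{-1}\,\mathbb E\|Z_wZ_w^\top-DI\|_F^2=\ell(\ell+1)\le D\ell/256.$$

So $f(Z_w)\le\sqrt{D\ell}/8$, except with probability $e^{-cD\ell}$.

For a set $\Omega$ of $\nu$ matrix positions, the subspace $V_{w,\Omega}=\{Q_wY:\operatorname{supp}Y\subseteq\Omega\}$ has dimension at most $\nu\le D\ell/2$. By the chi-square lower tail, $\operatorname{dist}(Z_w,V_{w,\Omega})>\sqrt{D\ell}/8$, except with probability $e^{-cD\ell}$.

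There are at most $e^{4\nu L}$ pairs $(w,\Omega)$, and $4\nu L\le cD\ell/2$ when $c_2$ is small. So with high probability both properties hold for all $j$, $w$ and $\Omega$.

*Step 3: rounding.* Given $\lambda$, let $w=\lfloor\nu\lambda\rfloor/\nu$. We have $\lambda_{(j)}\ge j\lambda_{(j)}^2\ge L^4/(iD)\ge1/\nu$, so $w_{(j)}\ge\lambda_{(j)}/2$ and $w\in\Lambda$.

The vector $\nu(\lambda-w)$ has entries in $[0,1]$ and sum at most $\nu$. It is therefore a convex combination of vectors $\mathbf 1_T$ with $|T|\le\nu$. By (a),

$$\|X(\lambda-w)\|_F\le C\big(\sqrt{rD/\nu}+L\big)\le CL\sqrt{r/i}.$$

It follows that

$$\|Q_wX(\lambda)-Z_w\|_F\le\frac{CL}{\lambda_{(j)}\sqrt j}\le\frac{C\sqrt{iD}}{L}\le\frac{\sqrt{D\ell}}8 .$$

So $Q_wX(\lambda)$ lies in no $V_{w,\Omega}$, and $X(\lambda)$ has more than $\nu$ nonzero entries. Also $f(Q_wX(\lambda))\le\sqrt{D\ell}/4$, so at least $3\ell/4$ singular values of $Q_wX(\lambda)$ are at least $\sqrt D/2$. Dividing by $\|Q_w\|_\infty$ finishes the proof. ∎

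**Lemma A.3** (Many tasks). *If $B\ge C_0d^2$, then with high probability every $W$ satisfies*

$$\min_\tau a_\tau^\top Wb_\tau\le R^2\alpha(W)-c\Big(\frac{R^2}{k}\|\Pi W\|_F^2+\sigma^2\|W\|_F^2\Big)^{1/2}.$$

*Proof.* Write $a=\mu+\sigma z$ and $b=\mu+z'$, with $z,z'$ standard Gaussian in $\mathbb R^d$. Then $Y=a^\top Wb-R^2\alpha(W)$ is a sum of four centered, uncorrelated terms:

$$Y=(\mu^\top W\mu-R^2\alpha(W))+\mu^\top Wz'+\sigma z^\top W\mu+\sigma z^\top Wz'.\tag{2}$$

The second and fourth have variances $R^2\|\Pi W\|_F^2/k$ and $\sigma^2\|W\|_F^2$.

Write $\mu=R\psi/\|\psi\|$, with $\psi$ standard Gaussian in $\mathbb R^k$. After multiplication by a suitable power of $\|\psi\|$, each term in (2) becomes a Gaussian polynomial of degree at most two. Such a polynomial has $L_4$ norm at most three times its $L_2$ norm, by hypercontractivity. The multiplier is independent of the term, so it cannot decrease this ratio. Hence the same bound holds for each term, and $\|Y\|_{L_4}\le6\|Y\|_{L_2}$.

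Hölder's inequality now gives $\mathbb E\max\{-Y,0\}=\frac12\mathbb E|Y|\ge\|Y\|_{L_2}/72$. By the Paley–Zygmund inequality, $\mathbb P(Y\le-c\|Y\|_{L_2})\ge c$.

This event says that $ab^\top$ lies in a certain halfspace of $\mathbb R^{d^2}$. By the $\varepsilon$-net theorem [22], a sample of size $C(d^2+L)$ meets every halfspace of probability at least $c$, with high probability. ∎

A *good run* is the event that all tasks are regular and the conclusions of Lemmas A.1–A.3 hold, the last only when $B\ge C_0d^2$. It has probability at least $1-\delta$, and it does not depend on the norm.

### A.3 Analysis of the max-margin solutions

Assume a good run. Let the norm be $\|\cdot\|_p$ with $p\ge2$, or $\|\cdot\|_{\max}$. Scale a max-margin solution $W$ so that $\|W\|=\|\Pi\|$. Write $\gamma$ for its minimum margin, $F=\|W\|_F$ and $\alpha=\alpha(W)$. Then $|\alpha|\le1$, and comparison with $\Pi$ gives

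$$\gamma\ge R^2-CR\sqrt L\ge R^2/2.\tag{3}$$

By the minimax theorem, there is a probability vector $\lambda$ such that $G=\sum_\tau\lambda_\tau a_\tau b_\tau^\top$ satisfies

$$\langle G,V\rangle\le\gamma=\langle G,W\rangle\qquad\text{whenever }\|V\|\le\|\Pi\|.\tag{4}$$

For the max norm, (4) forces $|W_{ij}|=1$ whenever $G_{ij}\ne0$. For a Schatten norm, let $1/p+1/q=1$. Von Neumann's trace inequality and the equality case of Hölder's inequality give

$$\gamma=k^{1/p}\|G\|_q,\qquad s_i(W)=\big(ks_i(G)/\gamma\big)^{1/(p-1)}.\tag{5}$$

For $p=\infty$, the second identity means that $s_i(W)=1$ whenever $s_i(G)>0$.

Let $\Xi=\|\Pi G(I-\Pi)\|_1$. A partial isometry of rank $k$ is allowed as $V$ in (4) for each of our norms, so $\Xi\le\gamma$.

Call an integer $n\ge d$ *admissible* if $n\ge B$, or if $n<B$ and $\gamma\le t_n+R/(2\sqrt L)$.

**Lemma A.4** (The dual weights).

*(a) If $n$ is admissible, then $j\lambda_{(j)}\ge c/L^2$ for some $j\le\min\{Cn,B\}$.*

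*(b) For every $j$, $\ \lambda_{(j)}\sqrt{j\min\{j,k\}D}\le L^2(1+\Xi/R)$.*

*Proof.* (a) It suffices to find a set $T$ with $|T|\le Cn$ and $\lambda(T)\ge c/L$, because $\sum_{j\le B}1/j\le2L$. If $n\ge B$, take $T=[B]$.

Otherwise put $t=t_n+R/\sqrt L$ and $T=\{\tau:m_\tau\le t\}$. Lemma A.1(b) gives $|T|\le Cn$. By (4), $\sum_\tau\lambda_\tau m_\tau\le\gamma$, and so

$$\sum_\tau\lambda_\tau(t-m_\tau)\ge\frac{R}{2\sqrt L}.$$

If $T=[B]$ we are done. If not, then $t<\max_\tau m_\tau$, and regularity gives $t-m_\tau\le CR\sqrt L$ for all $\tau$. The terms outside $T$ are nonpositive, so $\lambda(T)\ge c/L$.

(b) The upper right block of $G$ is $(R/\sqrt k)X(\lambda)$, with $r=k$ in Lemma A.2. If the left side of (b) is at least $L^2$, that lemma gives

$$\Xi\ge\frac{R}{\sqrt k}\cdot\frac{ci}{L}\,\lambda_{(j)}\sqrt{JD}=\frac{cR}{L}\,\lambda_{(j)}\sqrt{ijD}.$$

This implies the claim. ∎

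From now on, $X$ is the map of Lemma A.2 with $r=D$. The lower right block of $G$ is $\sigma X(\lambda)$. The hypothesis of Lemma A.2(b) holds whenever

$$j\lambda_{(j)}\ge c/L^2\qquad\text{and}\qquad j\le Cd^2/L^{10},\tag{6}$$

since then $ijD\lambda_{(j)}^2\ge c\min\{D,D^2/j\}/L^4\ge L^4$.

**Lemma A.5.** *Suppose that $\gamma\le4R^2$ and that some $n\le d^2/L^{10}$ is admissible. Then $G$ has $\gtrapprox d$ singular values of size $\gtrapprox\sigma\sqrt{d/n}$, and it has $\gtrapprox d^2$ nonzero entries.*

*Proof.* Take $j$ from Lemma A.4(a). Since $\Xi\le4R^2$, Lemma A.4(b) gives $\min\{D,kD/j\}\le CL^8R^2$. By (A1), $D$ exceeds the right side. Hence $j\ge kD/(CL^8R^2)\gtrapprox d$.

As (6) holds, Lemma A.2(b) applies, with $i\gtrapprox d$ and $\lambda_{(j)}\sqrt{JD}\gtrapprox\sqrt{d/n}$. The singular values of $G$ dominate those of its lower right block. ∎

**Lemma A.6** (Schatten lower bound). *For the norm $\|\cdot\|_p$, we have $F^2\gtrapprox K_p-k$.*

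*Proof.* If $F^2\ge NR^2/L^{15}$ we are done, so assume that $\sigma^2F^2\le R^2/L^{15}$.

Hölder's inequality gives $\|\Pi W\|_F^2\le k$, and therefore $\|\Pi W-\Pi\|_F^2\le2k(1-\alpha)$. Insert this in Lemma A.1(a), and absorb the term in $\sqrt{1-\alpha}$ by the AM–GM inequality. For $d\le n\le B$ we obtain

$$\gamma\le\min\{t_n,2R^2\}+\frac{CdkL}{n}+C\sigma dF\sqrt{\frac Ln}.\tag{7}$$

*Case 1: $\gamma\le4R^2$.* Take

$$n=\Big\lceil L^4\Big(\frac{dk}{R}+\frac{\sigma^2d^2F^2}{R^2}\Big)\Big\rceil .$$

Then $d\le n\le d^2/L^{10}$, and (7) shows that $n$ is admissible. Lemma A.5 and (5) give

$$\frac{F^2}{d}\gtrapprox\Big(\frac{k^2\sigma^2d}{nR^4}\Big)^{1/(p-1)}.$$

For $p=\infty$ this is the claim. Let $p<\infty$. If the first term in $n$ is the larger one, we get $F^2\gtrapprox d(k/(NR^3))^{1/(p-1)}$. If the second is larger, we get

$$\Big(\frac{F^2}{d}\Big)^{p/(p-1)}\gtrapprox\Big(\frac{k}{dR}\Big)^{2/(p-1)},$$

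and so $F^2\gtrapprox d(k/(dR))^{2/p}$.

*Case 2: $\gamma>4R^2$.* Use (7) with $n=B$. By (A3) its first two terms sum to at most $3R^2$, so

$$4R^2<\gamma\le C\sigma dF\sqrt{L/B}.\tag{8}$$

Together with $\sigma^2F^2\le R^2/L^{15}$, this gives $B\le d^2/L^{10}$. So the index $j$ from Lemma A.4(a), with $n=B$, satisfies (6). By (5) and Lemma A.2(b),

$$\gamma\gtrapprox k^{1/p}\sigma\,\frac{i^{1/q}\sqrt{JD}}{j}\ge k^{1/p}\sigma D^{1/q}\sqrt{D/B}.$$

For the last step, the fraction equals $D^{1/q}\sqrt{D/j}$ when $j\ge D$, and it equals $Dj^{-1/p}\ge D^{1/q}$ when $j\le D$. Comparing with (8) gives $F^2\gtrapprox d(k/d)^{2/p}$, which suffices. ∎

For the rest of this subsection, let $B\ge C_0d^2$. Lemma A.3, (3) and $\alpha\le1$ give, for each of our norms,

$$\gamma\le R^2,\qquad\alpha\ge1-\frac{C\sqrt L}{R}\ge\frac12,\qquad\|\Pi W\|_F^2\le CkL,\qquad F^2\le CNR^2L.\tag{9}$$

**Lemma A.7** (Schatten upper bound). *For the norm $\|\cdot\|_p$, we have $F^2\lessapprox K_p$.*

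*Proof.* The bound $F^2\lessapprox NR^2$ is in (9). For $p=\infty$ we also have $F^2\le d$, which completes that case. Let $p<\infty$. Hölder's inequality gives $\sum_{i\le3k}s_i(W)^2\le3k$, so it remains to bound the other singular values in two ways.

*The second term of the minimum.* By Ky Fan's inequality, $\sum_{i\le k}s_i(W)\ge k\alpha$. Hence $\sum_{i>k}s_i(W)^p\le k(1-\alpha^p)\le kp(1-\alpha)$. Using (9), Hölder's inequality and $p^{2/p}\le3$,

$$\sum_{i>k}s_i(W)^2\le d^{1-2/p}\Big(\frac{Ckp\sqrt L}{R}\Big)^{2/p}\lessapprox d\Big(\frac{k}{dR}\Big)^{2/p}.$$

*The third term.* Choose a $k\times D$ matrix $O$ with orthonormal rows whose inner product with the upper right block of $G$ is $\Xi$. Apply (4) to the partial isometry

$$V=\begin{pmatrix}\sqrt{1-1/R}\;I_k&O/\sqrt R\\0&0\end{pmatrix}.$$

Since $\langle G,\Pi\rangle\ge R^2-CR\sqrt L$ and $\gamma\le R^2$, this gives $\Xi\le CR^{3/2}\sqrt L$. By Lemma A.4(b),

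$$\lambda_{(j)}\lessapprox\sqrt{\frac{R}{jkd}}\qquad\text{for all }j\ge k.$$

Let $\lambda'$ be $\lambda$ with its $k$ largest entries set to zero. Write $\lambda'=\sum_{t\ge1}(\lambda_{(k+t)}-\lambda_{(k+t+1)})\mathbf 1_{T_t}$, where $T_t$ indexes the entries of ranks $k+1,\dots,k+t$ and $\lambda_{(B+1)}=0$. Lemma A.2(a) and summation by parts give

$$\|X(\lambda')\|_F\le C\sum_{t\ge1}\lambda_{(k+t)}\Big(\frac{D}{\sqrt t}+L\Big)\lessapprox\sqrt{\frac{dR}{k}}.$$

The matrix $G$ differs from the block $\sigma X(\lambda')$ by $k$ rows, $k$ columns and $k$ rank-one terms. By the Eckart–Young theorem, $\sum_{i>3k}s_i(G)^2\lessapprox\sigma^2dR/k$. Finally, (3), (5) and the concavity of $x^{1/(p-1)}$ give

$$\sum_{i>3k}s_i(W)^2\le d\Big(\frac{k^2}{\gamma^2d}\sum_{i>3k}s_i(G)^2\Big)^{1/(p-1)}\lessapprox d\Big(\frac{k}{NR^3}\Big)^{1/(p-1)}.\qquad∎$$

**Lemma A.8** (Max norm). *For the norm $\|\cdot\|_{\max}$, we have $\min\{NR^2,d^2\}\lessapprox F^2\lessapprox\min\{NR^2,d^2\}$.*

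*Proof.* The upper bound follows from (9) and $\|W\|_{\max}=1$. For the lower bound, we may assume that $\sigma^2F^2\le R^2/L^{15}$. Take

$$n=\big\lceil L^4(dk+\sigma^2d^2F^2/R^2)\big\rceil\le d^2/L^{10}.$$

By (9), $\|\Pi W-\Pi\|_F\le C\sqrt{kL}$. If $n<B$, Lemma A.1(a) then gives $\gamma\le t_n+CR/L$. So $n$ is admissible. By Lemma A.5, $G$ has $\gtrapprox d^2$ nonzero entries, and $|W_{ij}|=1$ at each of them. ∎

### A.4 The test error

**Lemma A.9.** *Let $W\ne0$, $F=\|W\|_F$, $\alpha=\alpha(W)$ and $\tilde R^2\le k$. Put $\omega^2=\mathbb E(\theta^\top W\theta)^2$, where $\theta$ is a uniform unit vector in the range of $P$. Then*

$$\mathrm{err}(W)\ge\frac12-3\Big(\frac{M\tilde R^4\omega^2}{F^2}+\frac{\tilde R^2}{k}\Big)^{1/4}.$$

*If $\alpha>0$, then also*

$$\mathrm{err}(W)\le\frac1{\alpha^2}\Big(\frac{3\|\Pi W\|_F^2}{k\tilde R^2}+\frac{2F^2}{M\tilde R^4}\Big).$$

*Proof.* Let $A$ be the symmetric part of $P^\top WP$. The fourth moments of the sphere give

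$$\omega^2=\frac{(\operatorname{tr}A)^2+2\|A\|_F^2}{k(k+2)}\le\min\Big\{\frac{F^2}{k},\ \alpha^2+\frac{2\|A\|_F^2}{k^2}\Big\}.\tag{10}$$

For the upper bound, use (2) with $\tilde R$ and $M^{-1/2}$ in place of $R$ and $\sigma$. The mean of $a^\top Wb$ is $\tilde R^2\alpha$. By (10) and $\tilde R^2\le k$, the first two variances sum to at most $3\tilde R^2\|\Pi W\|_F^2/k$. The last two sum to at most $2F^2/M$. Now apply Chebyshev's inequality.

For the lower bound, condition on $(\mu,a)$. The prediction is then correct with probability

$$\Phi\Big(\frac{a^\top W\mu}{\|W^\top a\|}\Big)\le\frac12+\frac{|a^\top W\mu|}{\|W^\top a\|}.$$

Put $x^2=M\tilde R^4\omega^2/F^2+\tilde R^2/k$. Then $\mathbb E(a^\top W\mu)^2\le x^2F^2/M$. For $\rho>0$, Gaussian integration in the singular basis of $W$ gives

$$\mathbb E\,e^{-\rho M\|W^\top a\|^2}\le\prod_i\big(1+2\rho s_i(W)^2\big)^{-1/2}\le(2\rho F^2)^{-1/2}.$$

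Taking $\rho=1/(2t^2F^2)$ yields $\mathbb P(\|W^\top a\|\le tF/\sqrt M)\le\sqrt e\,t$. So the accuracy is at most $\frac12+\sqrt e\,t+x/t$. Choose $t=\sqrt x$. ∎

### A.5 Proof of Theorems 3.1 and 3.2

With the scaling of Section A.3, we have $|\alpha|\le1$ and $\|A\|_F\le k$. By (10), $\omega^2/F^2\le3/\max\{k,F^2\}$. So Lemmas A.6, A.8 and A.9 give (Lower) in Theorems 3.1 and 3.2(a). Lemmas A.7–A.9 and (9) give (Upper).

It remains to treat a uniformly random $P$. By (10) and Lemma A.9, every nonzero $W$ satisfies (Lower) with $K=k$.

For (Upper), we use a comparison matrix with small entries. Each $\Pi_{ii}$ is distributed as the squared norm of $k$ coordinates of a uniform unit vector. The off-diagonal part of column $i$ has norm at most $\sqrt{\Pi_{ii}}$ and a uniform direction. So with high probability,

$$\Pi_{ii}\le Ck/d\quad\text{for all }i,\qquad|\Pi_{ij}|\le C\sqrt{kL}/d\quad\text{for all }i\ne j.$$

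Let $\Gamma$ be the diagonal part of $\Pi$. Expand $a_\tau^\top\Gamma b_\tau$ as in (2). Gaussian tail bounds and $\sigma\sqrt k\le R$ give, with high probability,

$$|a_\tau^\top\Gamma b_\tau|\le CR^2k/d+CR\sqrt L\quad\text{for all }\tau.$$

Thus $\Pi-\Gamma$ has minimum margin at least $R^2/2$.

Scale a max-margin solution so that $\|W\|_{\max}=\|\Pi-\Gamma\|_{\max}$. Then $F^2\le CkL$, and the minimum margin of $W$ is at least $R^2/2$. Lemma A.3 holds for every fixed $P$ by rotation invariance, and it gives $\alpha\ge1/2$. Lemma A.9 now yields (Upper) with $K=k$. ∎

## B Proof of Proposition 2.1(a)

The argument follows [12, 13]. Let $\gamma_1>0$ be the maximum margin over the unit ball. Put $w_{\tau,t}=-\varphi'(a_\tau^\top W_tb_\tau)$, and let $\bar w_t$ be the average over $\tau$.

For both losses, $\log|\varphi'|$ is $1$-Lipschitz. Since $\eta_t\to0$ and the momentum weights decay geometrically,

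$$H_t=\frac1B\sum_\tau(1+o(1))\,w_{\tau,t}\,a_\tau b_\tau^\top .$$

The negative gradient has the same form everywhere on the segment from $W_t$ to $W_{t+1}$. Comparing $\Delta_t$ with a max-margin matrix gives $\langle\Delta_t,H_t\rangle\ge(\gamma_1-o(1))\bar w_t$. Therefore

$$\mathcal L(W_{t+1})\le\mathcal L(W_t)-(\gamma_1-o(1))\,\eta_t\bar w_t .$$

The loss is eventually decreasing, and $\sum_t\eta_t=\infty$ forces $\liminf_t\bar w_t=0$. Hence $\mathcal L(W_t)\to0$, and so $\bar w_t/\mathcal L(W_t)\to1$.

It follows that $\log\mathcal L(W_t)\le-(\gamma_1-o(1))\sum_{s<t}\eta_s$. The minimum margin of $W_t$ is thus at least $(\gamma_1-o(1))\sum_{s<t}\eta_s$, while $\|W_t\|\le\|W_0\|+\sum_{s<t}\eta_s$. So the normalized margin tends to $\gamma_1$. ∎
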